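\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{Lem}{Lemma}
\renewcommand{\theLem}{S.\arabic{Lem}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bd}{\beta^{\dagger}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\begin{center}
{\large\bf A BAHADUR REPRESENTATION FROM ONE SUBGRADIENT:\\[3pt]
A SHORT PROOF FOR THE LEVERAGE CLASSIFIER}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The leverage classifier of \citet{han} is a linear support vector machine (SVM) trained on a weighted subsample. Its theory rests on a Bahadur representation of the fitted coefficients. We give a short, self-contained proof of this representation under the original assumptions. The proof applies the subgradient inequality at one point, picked from a finite deterministic set. It needs no quadratic expansion of the objective, no uniform convergence, and no preliminary rate of convergence. We then obtain the limiting distribution without martingales. The normal limit, as originally stated, can fail when the subsampling probabilities are random, and we determine exactly when it holds.

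\vspace{9pt}
\noindent{\it Keywords and phrases:}
Bahadur representation; Classification; Subgradient; Subsampling; Support vector machine.
\end{quotation}

\section{Introduction}

Let $\mathcal D_N=\{(X_j,Y_j)\}_{j=1}^N$ consist of independent copies of a pair $(X,Y)$, with covariates $X\in\R^p$ and a label $Y\in\{1,-1\}$. The linear SVM \citep{cortes} predicts the label by a hyperplane that minimizes a penalized hinge loss. When $N$ is large, one can save computation by fitting a weighted subsample, as has been done for logistic regression \citep{wang18} and quantile regression \citep{wang21}. \citet{han} developed this approach for the SVM and called it the leverage classifier. Their main theorem is a Bahadur representation that accounts for the randomness of both the data and the subsample. From it they deduce a normal limit, and then optimal subsampling probabilities.

Their proof, like that of \citet{koo} for the full sample SVM, uses the standard method for convex objectives \citep{haberman,pollard,niemiro}. The simplest version known to us is that of \citet{hjort}, which has three stages. The objective is first expanded to second order at each fixed point, which calls for a bound on the remainder of the loss. The convexity lemma then makes the expansion uniform on compact sets. Finally, a comparison over a sphere locates the minimizer. Recent treatments also rely on uniform approximation: \citet{brunel} uses the convexity lemma, and \citet{chang} use empirical process bounds for the SVM.

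In this paper, we show that uniform approximation can be left out. A subgradient at any point confines the minimizer to a half-space. We choose a point close to the claimed linear approximation whose subgradient points roughly in the direction of the approximation error. That one half-space forces the error to be small. The paper makes three contributions.
\begin{itemize}
\item[(1)] We prove the Bahadur representation from a variance bound and the subgradient inequality. Dominated convergence replaces the remainder bound, and a single inequality replaces both the convexity lemma and the comparison over a sphere. No result on convex processes or M-estimators is invoked.
\item[(2)] The same proof allows a data-dependent tuning parameter and any relative growth of the subsample and full sample sizes.
\item[(3)] We derive the normal limit by conditioning on the data. The original assumptions do not suffice for the original normalization. We give a counterexample, a necessary and sufficient condition, and a normalization that needs no further assumption.
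\end{itemize}

The ingredients are classical. Testing a variational inequality at a point displaced in a chosen direction is the device of \citet{minty}. Rounding a random point to a finite set, so that pointwise convergence applies to it, is Le Cam's discretization; see \citet[Section~5.7]{vdv}. Monotone estimating functions and subgradients were used to linearize estimators by \citet{jureckova}, \citet{brown}, \citet{ritov}, and \citet{niemiro}. To our knowledge, those arguments pass through a uniform linearization, which is the step omitted here. For smooth losses, \citet{wang22} proved conditional and unconditional normal limits of the kind considered in (3), the latter assuming that the conditional variance converges.

Section~2 fixes the notation, Section~3 states and discusses the theorems, and Section~4 concludes. All proofs are in the Supplementary Material, where Appendices~A and~B form the complete proof of the Bahadur representation.

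\section{Support vector machine and leverage classifier}

\subsection{Support vector machine}

Put $\Xt=(1,X^\top)^\top$ and $Z=Y\Xt$. A coefficient vector $\beta=(\beta_0,\beta_1^\top)^\top\in\R^{p+1}$ has margin $Z^\top\beta$ and population loss $L(\beta)=\E[1-Z^\top\beta]_+$. Let $\bd$ minimize $L$, and define
\[
a_\beta(z)=\I(z^\top\beta\le1)\,z,\qquad a=a_{\bd},\qquad S(\beta)=-\E\,a_\beta(Z).
\]
As in \citet[Section~2.1]{han}, $S(\beta)$ and $H(\beta)$ are the gradient and Hessian of $L$, and their existence near $\bd$ is part of the setting. Appendix~D relates this to the Dirac delta formula for $H(\beta)$. We abbreviate $H=H(\bd)$ and write $\|\cdot\|$ for the Euclidean and operator norms.

\subsection{Leverage classifier}

The subsampling probabilities $\pi=\{\pi_j\}_{j=1}^N$ are positive and sum to one. They may depend on the whole of $\mathcal D_N$ and on auxiliary randomness, such as a pilot sample. Let $\F$ be the $\sigma$-algebra generated by $\mathcal D_N$ and $\pi$.

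\medskip
\noindent{\bf Algorithm 1} \citep[Leverage classifier;][]{han}.
\begin{description}
\item[Step 1] Attach the weight $w_j=(N\pi_j)^{-1}$ to $Z_j=Y_j\Xt_j$.
\item[Step 2] Given $\F$, draw $n$ independent indices with law $\pi$. A star marks the quantities selected, as in $Z_i^*$, $w_i^*$, and $\pi_i^*$.
\item[Step 3] For a tuning parameter $\lambda\ge0$, return a minimizer $\bt$ of
\[
l(\beta)=\frac1n\sum_{i=1}^n w_i^*[1-Z_i^{*\top}\beta]_++\frac\lambda2\|\beta_1\|^2 .
\]
\end{description}

Step~3 is a convex quadratic program that is bounded below, so a minimizer exists. Any measurable choice will do. All limits are taken as $n,N\to\infty$ with $p$ fixed, and we put $m=\min(n,N)$. \citet{han} take $n\ll N$, in which case $m=n$.

\section{Theoretical properties}

\subsection{Bahadur representation}

We keep the four assumptions of \citet{han}.

\begin{assump}\label{A1}
In each class, $X$ has a continuous Lebesgue density and a finite fourth moment.
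\end{assump}
\begin{assump}\label{A2}
$\E(X\mid Y=1)\ne\E(X\mid Y=-1)$.
\end{assump}
\begin{assump}\label{A3}
$L$ has a unique minimizer $\bd\ne0$, $S(\bd)=0$, and $H(\beta)$ is positive definite for $\beta$ near $\bd$.
\end{assump}
\begin{assump}\label{A4}
For some constant $K$,
\[
\frac1N\sum_{j=1}^N\E w_j^2=\frac1{N^3}\sum_{j=1}^N\E\pi_j^{-2}\le K^2 .
\]
\end{assump}

Write $\xi_j=\I(Z_j^\top\bd\le1)$ and
\[
T=\frac1n\sum_{i=1}^n w_i^*a(Z_i^*)=\frac1n\sum_{i=1}^n\frac{1}{N\pi_i^*}\,\xi_i^*Y_i^*\Xt_i^* .
\]

\begin{theorem}[The Bahadur representation]\label{T1}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\lambda=o_P(m^{-1/2})$. Then
\begin{equation}\label{bahadur}
\sqrt m\,(\bt-\bd)=\sqrt m\,H^{-1}T+o_P(1).
\end{equation}
\end{theorem}

For $m=n$ and nonrandom $\lambda$, this is Theorem~1 of \citet{han}. Their statement has a minus sign before the leading term, which is a misprint: their proof ends with $-\sqrt nH^{-1}W_n$, where $W_n=-T$, in agreement with \eqref{bahadur}.

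Our proof uses only Assumption~\ref{A4}, the moment condition $\E\|Z\|^4<\infty$, and the following consequence of Assumption~\ref{A3}:
\begin{equation}\label{diff}
S(\bd+v)=Hv+o(\|v\|)\quad\text{as }v\to0,\qquad H\text{ invertible}.
\end{equation}
No preliminary bound on $\bt$ is needed because the test point depends on $\bt$ only through a unit vector. It therefore stays in a bounded set, however large the error might be.

\subsection{Asymptotic normality}

Define
\[
\Sigma=\frac1{N^2}\sum_{j=1}^N\frac{\xi_j}{\pi_j}\Xt_j\Xt_j^\top,\qquad
\Gamma=\E\{a(Z)a(Z)^\top\},\qquad C=\frac{n-1}{nN}\,\Gamma .
\]
For a $\sigma$-algebra $\G\subseteq\F$, which may vary with $n$ and $N$, put
\[
\overline\Sigma=\E(\Sigma\mid\G),\qquad V_T=\overline\Sigma/n+C,\qquad V=H^{-1}V_TH^{-1}.
\]
Theorem~2 of \citet{han} asserts that
\begin{equation}\label{normal}
V^{-1/2}(\bt-\bd)\to\mathcal N(0,I_{p+1})\quad\text{in distribution}.
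\end{equation}
There $V_T$ is described as the variance of $T$, which corresponds to the trivial $\G$. It is displayed with an expectation given the covariates, which corresponds to $\G=\sigma(X_1,\dots,X_N)$. We treat both readings. The relevant condition is
\begin{equation}\label{stable}
\Sigma-\overline\Sigma\to0\quad\text{in probability}.
\end{equation}

\begin{theorem}[Asymptotic normality]\label{T2}
Under the conditions of Theorem~\ref{T1}, $\var(T)=\E\Sigma/n+C$, where $C$ does not depend on $\pi$. Moreover:
\begin{itemize}
\item[(i)] If $n/N\to0$, then \eqref{normal} holds if and only if \eqref{stable} holds. In particular, \eqref{normal} holds for $\G=\F$ with no further assumption.
\item[(ii)] If $\G$ is trivial, then \eqref{stable} implies \eqref{normal} with no restriction on $n/N$.
\end{itemize}
\end{theorem}

Condition \eqref{stable} holds for the usual schemes, in which $\pi_j$ is proportional to a fixed function of $(X_j,Y_j)$ with suitable moments. For $\G=\sigma(X_1,\dots,X_N)$, it also holds whenever $\pi$ is a function of the covariates. It does not follow from Assumptions \ref{A1}--\ref{A4}, because a single label can switch the whole scheme. Appendix~D verifies these three claims. Thus the original normality statement needs the qualification \eqref{stable}. In the original proof, it corresponds to condition (ii) of the martingale central limit theorem, which is asserted there without verification.

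\section{Conclusion}

The Bahadur representation of the leverage classifier follows from pointwise convergence of a subgradient and one use of the subgradient inequality. The sampling scheme enters only through Lemma~\ref{L1}, so the proof applies to any nonnegative weighting with the same variance bound, including the full sample SVM. Two questions are left open: a sharp rate for the remainder under Assumption~\ref{A4}, and the case of growing $p$, where the finite set in our proof becomes exponentially large.

\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Appendix A: Useful Lemma}

For a nonrandom vector-valued function $h$, write
\[
P^*h=\frac1n\sum_{i=1}^nw_i^*h(Z_i^*),\qquad Ph=\E h(Z),\qquad \|h\|_4=\{\E\|h(Z)\|^4\}^{1/4}.
\]

\begin{Lem}\label{L1}
If Assumption~\ref{A4} holds and $\|h\|_4<\infty$, then $m\,\E\|P^*h-Ph\|^2\le(K+1)\|h\|_4^2$.
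\end{Lem}

\begin{proof}
Since $\pi_jw_j=1/N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{second}
\E\|w_1^*h(Z_1^*)\|^2=\frac1N\sum_{j=1}^N\E\{w_j\|h(Z_j)\|^2\}\le K\|h\|_4^2 .
\end{equation}
Given $\F$, $P^*h$ is an average of $n$ i.i.d.\ terms with mean $N^{-1}\sum_jh(Z_j)$. This mean is in turn an average of $N$ i.i.d.\ terms with mean $Ph$. By the law of total variance,
\[
\E\|P^*h-Ph\|^2\le\frac1n\E\|w_1^*h(Z_1^*)\|^2+\frac1N\E\|h(Z)\|^2\le\Big(\frac Kn+\frac1N\Big)\|h\|_4^2 .\qedhere
\]
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{T1}}

\begin{proof}
First, we record the subgradient inequality. For all $b$, $\beta$, and $z$,
\[
[1-z^\top b]_+\ge\I(z^\top\beta\le1)(1-z^\top b)=[1-z^\top\beta]_+-a_\beta(z)^\top(b-\beta).
\]
Hence $g(\beta)=-P^*a_\beta+\lambda(0,\beta_1^\top)^\top$ is a subgradient of $l$ at $\beta$, and
\begin{equation}\label{sub}
g(\beta)^\top(\bt-\beta)\le l(\bt)-l(\beta)\le0\qquad\text{for every }\beta .
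\end{equation}

Next, we evaluate $g$ at a fixed point. Put $U=\sqrt m\,T=\sqrt m\,P^*a$. Since $Pa=-S(\bd)=0$, Lemma~\ref{L1} gives $U=O_P(1)$. For $\theta\in\R^{p+1}$, let
\[
\beta(\theta)=\bd+H^{-1}\theta/\sqrt m,\qquad G(\theta)=\sqrt m\,g(\beta(\theta)).
\]
We claim that
\begin{equation}\label{point}
G(\theta)=\theta-U+o_P(1)\qquad\text{for each fixed }\theta .
\end{equation}
With $h=a_{\beta(\theta)}-a$, we have $Ph=-S(\beta(\theta))$, and so
\[
G(\theta)+U=\sqrt m\,S(\beta(\theta))+\sqrt m\,\lambda\,(0,\beta_1(\theta)^\top)^\top-\sqrt m\,(P^*h-Ph).
\]
The first term tends to $\theta$ by \eqref{diff}, and the second is $o_P(1)$. For the third, continuity of $S$ at $\bd$ gives
\[
\Pp(Z^\top\bd=1)=\lim_{t\downarrow1}\{S(t\bd)-S(\bd)\}^\top\bd=0 .
\]
Thus $h(Z)\to0$ almost surely. As $\|h(Z)\|\le\|Z\|$, dominated convergence gives $\|h\|_4\to0$, and Lemma~\ref{L1} proves \eqref{point}.

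Last, we choose the point at which to apply \eqref{sub}. Fix $\delta,\rho>0$, and fix a finite set $\Theta$ that comes within $\delta$ of every vector of norm at most $\rho+3\delta$. Consider the event
\[
\mathcal E=\Big\{\|U\|\le\rho,\ \ \max_{\theta\in\Theta}\|G(\theta)-(\theta-U)\|\le\delta\Big\}.
\]
Write the error $D=\sqrt m(\bt-\bd)-H^{-1}U$ as $D=\|D\|u$, with $u$ a unit vector. On $\mathcal E$, pick $\theta\in\Theta$ within $\delta$ of $U+3\delta u$. Then $\|\theta-U\|\le4\delta$ and $\|G(\theta)-3\delta u\|\le2\delta$, so that $G(\theta)^\top u\ge\delta$ and $\|G(\theta)\|\le5\delta$. Since $\sqrt m\{\bt-\beta(\theta)\}=D-H^{-1}(\theta-U)$, inequality \eqref{sub} at $\beta(\theta)$ yields
\[
\delta\|D\|\le G(\theta)^\top D\le G(\theta)^\top H^{-1}(\theta-U)\le20\,\delta^2\|H^{-1}\| .
\]
By \eqref{point} and the finiteness of $\Theta$, it follows that
\[
\limsup\Pp\big(\|D\|>20\,\delta\|H^{-1}\|\big)\le\limsup\Pp(\mathcal E^c)\le\limsup\Pp(\|U\|>\rho).
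\]
The right side tends to zero as $\rho\to\infty$, and $\delta$ is arbitrary. Hence $D=o_P(1)$.
\end{proof}

\section*{Appendix C: Proof of asymptotic normality}

Throughout, Assumptions \ref{A1}--\ref{A4} hold and $n\ge2$. Put $\eta=w_1^*a(Z_1^*)$ and $Q=N^{-1}\sum_ja(Z_j)$. Given $\F$, the vector $T$ is an average of $n$ independent copies of $\eta$. We have
\begin{equation}\label{moments}
\E(\eta\mid\F)=Q,\qquad\E(\eta\eta^\top\mid\F)=\Sigma,\qquad\E Q=0,\qquad\E QQ^\top=\Gamma/N .
\end{equation}
By \eqref{second}, $\E\operatorname{tr}\Sigma=O(1)$, so $\Sigma$ and $\overline\Sigma$ are $O_P(1)$.

\begin{Lem}\label{L2}
$\Gamma$ is positive definite, and $\|V_T^{-1}\|=O_P(m)$.
\end{Lem}

\begin{proof}
We have $\Pp(\xi_1=1)>0$, since otherwise $L(t\bd)=0$ for all $t\ge1$, contrary to uniqueness. As $X$ has a density, $u^\top Z\ne0$ almost surely for each $u\ne0$. Thus $\Gamma$ is positive definite, and so is the mean $A$ of $A_N=N^{-1}\sum_j\xi_jZ_jZ_j^\top/\|Z_j\|$. Let $c>0$ be the least eigenvalue of $A$. For a unit vector $u$, the Cauchy--Schwarz inequality and $\sum_j\pi_j=1$ give
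\[
u^\top\Sigma u\ge\Big(\frac1N\sum_{j=1}^N\xi_j|u^\top Z_j|\Big)^2\ge(u^\top A_Nu)^2\ge2c\,u^\top A_Nu-c^2 .
\]
Take expectations given $\G$. Since $A_N\to A$ in $L^1$, the least eigenvalue of $\overline\Sigma$ is at least $c^2-o_P(1)$. The claim follows from $V_T\succeq\overline\Sigma/n+\Gamma/(2N)$.
\end{proof}

The next lemma is the usual characteristic function proof of the central limit theorem, carried out given $\F$.

\begin{Lem}\label{L3}
If $\tau$ is $\F$-measurable and $\tau=O_P(\sqrt n)$, then
\[
\E(e^{\ii\tau^\top T}\mid\F)=\exp\{\ii\tau^\top Q-\tau^\top\Sigma\tau/(2n)\}+o_P(1).
\]
\end{Lem}

\begin{proof}
Let $\phi=\E(e^{\ii\tau^\top\eta/n}\mid\F)$ and $\zeta=\ii\tau^\top Q/n-\tau^\top\Sigma\tau/(2n^2)$. The left side is $\phi^n$. As $|\phi|\le1$ and $\operatorname{Re}\zeta\le0$,
\[
|\phi^n-e^{n\zeta}|\le n|\phi-e^\zeta|\le n|\phi-1-\zeta|+n|\zeta|^2 .
\]
Here $n|\zeta|^2=o_P(1)$, because $Q=o_P(1)$ and $\Sigma=O_P(1)$. By \eqref{moments} and the bound $|e^{\ii y}-1-\ii y+y^2/2|\le\min(y^2,|y|^3)$,
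\[
n|\phi-1-\zeta|\le(1+\|\tau\|/\sqrt n)^3\,\E\{\min(\|\eta\|^2,\|\eta\|^3/\sqrt n)\mid\F\}.
\]
Split according to whether $\|Z_1^*\|>b$. By \eqref{second} and $\E(w_1^*)^3=N^{-1}\sum_j\E w_j^2\le K^2$,
\[
\E\min(\|\eta\|^2,\|\eta\|^3/\sqrt n)\le K\big[\E\{\|Z\|^4\I(\|Z\|>b)\}\big]^{1/2}+K^2b^3/\sqrt n .
\]
This tends to zero for $b=n^{1/8}$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By \eqref{moments}, $\var(T)=\E(\Sigma-QQ^\top)/n+\var(Q)=\E\Sigma/n+C$.

Fix $s\in\R^{p+1}$ and put $\tau=H^{-1}V^{-1/2}s$, so that $\tau^\top V_T\tau=\|s\|^2$. Lemma~\ref{L2} gives $V^{-1/2}=O_P(\sqrt m)$, and Theorem~\ref{T1} then gives $s^\top V^{-1/2}(\bt-\bd)=\tau^\top T+o_P(1)$. Define
\[
\Delta=\tau^\top(\Sigma-\overline\Sigma)\tau/(2n),\qquad R=\exp(\ii\tau^\top Q+\tau^\top C\tau/2).
\]
Both $e^{-\Delta}$ and $|R|$ are at most $e^{\|s\|^2/2}$. By Lemma~\ref{L3} and bounded convergence,
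\begin{equation}\label{cf}
\E\exp\{\ii s^\top V^{-1/2}(\bt-\bd)\}=e^{-\|s\|^2/2}\,\E(e^{-\Delta}R)+o(1).
\end{equation}

For (i), $n/N\to0$ implies $R\to1$ in probability. By \eqref{cf}, the limit \eqref{normal} holds exactly when $\E e^{-\Delta}\to1$ for every $s$. Since $\tau$ is $\G$-measurable and is bounded for fixed $n$ and $N$, we have $\E\Delta=0$, and therefore
\[
\E e^{-\Delta}-1=\E(e^{-\Delta}-1+\Delta).
\]
The function $e^{-y}-1+y$ is nonnegative, and it is bounded away from zero outside each neighborhood of zero. Hence $\E e^{-\Delta}\to1$ forces $\Delta=o_P(1)$, and the converse holds by bounded convergence. By polarization, $\Delta=o_P(1)$ for every $s$ means that
\[
(nV)^{-1/2}H^{-1}(\Sigma-\overline\Sigma)H^{-1}(nV)^{-1/2}=o_P(1).
\]
This is equivalent to \eqref{stable}, because $nV$ and its inverse are $O_P(1)$.

For (ii), $\tau$ is nonrandom and $\tau/\sqrt N$ is bounded. By the ordinary central limit theorem, the characteristic function of $\sqrt NQ$ converges to that of $\mathcal N(0,\Gamma)$, uniformly on bounded sets. Thus $\E R\to1$. Condition \eqref{stable} gives $\Delta=o_P(1)$, so \eqref{cf} tends to $e^{-\|s\|^2/2}$.
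\end{proof}

\section*{Appendix D: Additional remarks}

Nothing in this appendix is used in the proofs above.

\paragraph{Schemes that satisfy \eqref{stable}.}
Let $\pi_j\propto r(Z_j)$ for a fixed function $r>0$ with $Pr<\infty$ and $P(\|a\|^2/r)<\infty$. Then $\Sigma$ is the product of the sample means of $r$ and $aa^\top/r$. It converges in probability to $\Sigma_0=(Pr)\,P(aa^\top/r)$, and $\E\Sigma=\Gamma/N+(1-1/N)\Sigma_0\to\Sigma_0$. Scheff\'e's lemma, applied to quadratic forms, gives convergence in $L^1$. Hence \eqref{stable} holds for every $\G$.

Now let $\G=\sigma(X_1,\dots,X_N)$, and let $\pi$ be $\G$-measurable. Given $\G$, the terms of $\Sigma$ are independent, so each entry of $\Sigma$ has conditional variance at most
\[
\Big(\frac1N\sum_{j=1}^Nw_j^2\Big)\frac{\max_j\|\Xt_j\|^4}{N}.
\]
The first factor is $O_P(1)$ by Assumption~\ref{A4}, and the second is $o_P(1)$ by Assumption~\ref{A1}. Again \eqref{stable} holds.

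\paragraph{A scheme for which \eqref{normal} fails.}
Take a distribution satisfying Assumptions \ref{A1}--\ref{A3} with $0<\Pp(Y=1\mid X)<1$, for instance $X\mid Y\sim\mathcal N(Y,1)$ with equally likely classes. Let $N$ be even and $n/N\to0$. If $Y_1=1$, sample uniformly. If $Y_1=-1$, take $\pi_j=1/(2N)$ for $j\le N/2$ and $\pi_j=3/(2N)$ for $j>N/2$. Since $w_j\le2$, Assumption~\ref{A4} holds. By the law of large numbers, $\Sigma\to\kappa\Gamma$ in $L^1$, where $\kappa=1$ if $Y_1=1$ and $\kappa=4/3$ otherwise. Under the two readings of $V_T$, the difference $\Sigma-\overline\Sigma$ therefore tends to $(\kappa-\E\kappa)\Gamma$ and to $\{\kappa-\E(\kappa\mid X_1)\}\Gamma$, respectively. Neither limit is zero, so \eqref{normal} fails by Theorem~\ref{T2}(i).

\paragraph{The Dirac delta formula.}
\citet{koo} and \citet{han} write the Hessian as $\E\{\psi(1-Z^\top\beta)ZZ^\top\}$, with $\psi$ the Dirac delta. For $\beta_1\ne0$, this denotes the surface integral
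\[
J(\beta)=\frac1{\|\beta_1\|}\sum_{y=\pm1}\Pp(Y=y)\int_{\{x:\,y\tilde x^\top\beta=1\}}\tilde x\tilde x^\top q_y(x)\,d\sigma(x),
\]
where $q_y$ is the density in class $y$. The proof in \citet{han} uses the continuity of this matrix near $\bd$. That property also gives \eqref{diff} directly. By Fubini's theorem, the measure $B\mapsto\E\{\I(Z^\top\beta\in B)ZZ^\top\}$ has density $t^{-1}J(\beta/t)$ at $t>0$. Let $\Phi_\varepsilon$ be a smooth distribution function whose density is supported in $[-\varepsilon,\varepsilon]$. As $\varepsilon\to0$, the map $\beta\mapsto-\E\{\Phi_\varepsilon(1-Z^\top\beta)Z\}$ converges to $S$ near $\bd$. Its Jacobian $\int\Phi_\varepsilon'(1-t)\,t^{-1}J(\beta/t)\,dt$ converges there uniformly to $J(\beta)$. Hence $S$ is differentiable near $\bd$ with Jacobian $J$.

\end{document}
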